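# The Trust Region of Shampoo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shampoo preconditions a gradient tensor along each of its $k$ modes. We ask which steps it is able to take. We show that the possible steps fill exactly the open unit ball of an explicit tensor norm, the same ball after every history, and that each step comes from exactly one gradient. For matrices this norm is the spectral norm, in which Shampoo without accumulation is known to be steepest descent. For $k\ge3$ we prove that this interpretation fails in every norm. On $n\times\cdots\times n$ tensors, the least factor by which Shampoo falls short of steepest descent, over all norms, is $\Theta_k(n^{(k-2)/(4k-4)})$. The square of this factor is the price in iterations on smooth nonconvex problems. Finally, we remove the loss with a fixed-point method that uses $O(k\log\log n)$ rounds, each costing about one Shampoo step.

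## 1 Introduction

Many optimizers are best understood through the shape of their steps. The steps of diagonal AdaGrad fill a cube, and without accumulation the method is sign descent. Matrix Shampoo [10] without accumulation steps along the polar factor of the gradient, which is the steepest direction in the spectral norm [3]. The Muon optimizer [12] is built on this direction.

Gupta, Koren and Singer [10] defined Shampoo for tensors of every order $k$. Given gradients $G_t\in\mathbb R^{n_1\times\cdots\times n_k}$, it starts from $W_1=0$ and computes

$$
H^i_t=\epsilon I+\sum_{s\le t}G_s^{(i)},\qquad
W_{t+1}=W_t-\eta\; G_t\times_1(H^1_t)^{-1/2k}\cdots\times_k(H^k_t)^{-1/2k},\tag{1}
$$

where $G^{(i)}$ is the Gram matrix of the slices of $G$ along mode $i$. The rule was derived from a regret bound, with no norm on the steps in view. This paper asks: *what is the set of steps that (1) can take, and does Shampoo choose well from it?*

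A step is a nonlinear function of the gradient, and it depends on $k$ matrices left by the past. There is no evident reason for the set of steps to be convex or independent of the past. We show that it is both. It is the open unit ball of

$$
\|U\|_\diamond=\max\Big\{\|U\times_1X_1\cdots\times_kX_k\|_F\;:\;\|X_i\|_{S_{2k}}\le1\text{ for all }i\Big\},\tag{2}
$$

where $S_p$ denotes the Schatten $p$-norm. We call (2) the *Shampoo norm*. Moreover, the map from gradients to steps is a diffeomorphism onto this ball (Theorem 5).

For $k\ge3$, Shampoo can choose poorly from its own ball. Set

$$
c_k=\frac{k-2}{4(k-1)},\qquad\text{so that}\quad c_2=0,\quad c_3=\tfrac18,\quad c_4=\tfrac16 .
$$

When all modes have size $n$, the Shampoo direction is within a factor $n^{c_k}$ of steepest descent in the Shampoo norm. No other norm improves this by more than a factor $32k$ (Theorem 9). The corresponding loss in iteration complexity is $n^{2c_k}$, and momentum and step-size rules based on gradients do not remove it (Theorem 12). A short inner iteration does remove it (Theorem 13). These are worst-case results in exact arithmetic, and we report no experiments.

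### 1.1 The matrix case

For $k=2$, Hölder's inequality gives $\|XUY^{\mathsf T}\|_F\le\|X\|_{S_4}\|U\|_{\rm op}\|Y\|_{S_4}$, with equality for suitable rank-one $X$ and $Y$. So (2) is the spectral norm. Theorem 5 then says that for all $L,R\succ0$ the map

$$
G\mapsto(L+GG^{\mathsf T})^{-1/4}\,G\,(R+G^{\mathsf T}G)^{-1/4}
$$

is a bijection onto $\{U:\|U\|_{\rm op}<1\}$. That the image lies in this ball is elementary. Bijectivity appears to be new even here. If $L$ and $R$ are multiples of the identity, it follows from the singular value decomposition, but in general the matrices involved do not commute.

The two Gram matrices of a matrix have the same nonzero eigenvalues. When $L=R=0$ they cancel its singular values exactly, which is why the step is steepest. From order three on, the Gram matrices can have very different spectra. Entries that contribute little progress can then inflate a preconditioner and hide the entries that would contribute most. Our lower bound applies this effect recursively.

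### 1.2 Related work

The closest earlier result is the identity of Bernstein and Newhouse [3] between matrix Shampoo without accumulation and spectral descent. Eschenhagen et al. [8] study this relation further. Recent analyses of the matrix algorithm give sharper regret bounds [11], one-sided variants [20], and nonconvex rates in the nuclear norm [15]. We know of no earlier description of the set of tensor steps, and no earlier bound on their distance from steepest descent. Theorem 9 contains the identity of [3] as the case $k=2$.

Several extensions of Muon to tensors choose a norm first and reduce its steepest direction to matrix polar factors. Tensorion [4] uses a single unfolding, and T-MUON [14] and TUON [18] use the tensor SVD. Our norm is instead determined by the algorithm (1).

Related objects occur in other fields. Repeating the Shampoo step without accumulation is, up to normalization, the entropic tensor scaling of Doğan, Sakabe and Walter [7] with uniform weights. They study its limit, whereas we study a single step. Variational expressions of the type in Lemma 4 arise for Vrana's entanglement measures [19, 21], and we claim no novelty for (2) as an abstract norm.

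We also borrow four proof ideas. Lemma 3 is a noncommutative analogue of the labeling certificates for hypergraph spectral radii [17]. Lemma 7 is a version of the bound on quantum maximal correlation [2]. The resisting oracle in Section 5 follows one-dimensional constructions such as [5]. The contraction argument in Section 6 is of the kind used for Lewis weights [6], matrix power means [16] and multihomogeneous maps [9].

## 2 Background and technical tools

Throughout, $k\ge2$ and all tensors are real. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The dual of a norm $N$ is $N^*(G)=\max_{N(U)\le1}\langle G,U\rangle$.

### 2.1 Tensors and the Shampoo step

The matrix $\mathrm{mat}_i(G)$ has the mode-$i$ fibers of $G$ as its columns, and $G^{(i)}=\mathrm{mat}_i(G)\mathrm{mat}_i(G)^{\mathsf T}$. The product $G\times_iM$ applies $M$ to each of these fibers. For a tuple $X=(X_1,\dots,X_k)$ of square matrices, let $X\cdot G=G\times_1X_1\cdots\times_kX_k$. Then

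$$
\mathrm{mat}_i(X\cdot G)=X_i\,\mathrm{mat}_i(G)\Big(\bigotimes_{j\ne i}X_j\Big)^{\mathsf T}.
$$

Powers of tuples are taken componentwise.

A *state* is a tuple $A$ of positive definite matrices. The step of Shampoo from state $A$ is

$$
\Phi_A(G)=H^{-1/2k}\cdot G,\qquad H_i=A_i+G^{(i)} .
$$

The step without accumulation or damping, $\Phi_0(G)$, uses $H_i=G^{(i)}$, with negative powers taken on the range of $G^{(i)}$. Since $G$ lies in the tensor product of these ranges, $\Phi_0(G)=\lim_{\epsilon\to0}\Phi_{\epsilon I}(G)$.

### 2.2 Matrix inequalities

We use two classical facts.

**Lemma 1** (Löwner–Heinz). *If $0\preceq X\preceq Y$ and $s\in(0,1]$, then $X^s\preceq Y^s$. If also $X\succ0$, then $Y^{-s}\preceq X^{-s}$.*

**Lemma 2** (Ando [1]). *The map $(\Sigma_1,\dots,\Sigma_k)\mapsto\bigotimes_i\Sigma_i^{1/k}$ is jointly concave, in the semidefinite order, on tuples of positive semidefinite matrices.*

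We also use that a Kronecker product of positive semidefinite matrices is monotone in each factor.

### 2.3 The Shampoo norm

The expression (2) is a maximum of seminorms. Taking each $X_i$ to be a multiple of $I$ shows that it is a norm, and clearly $\|U\|_\diamond\le\|U\|_F$. Substituting $\Sigma_i=(X_i^{\mathsf T}X_i)^k$ gives

$$
\|U\|_\diamond^2=\max\big\{\langle U,\Sigma^{1/k}\cdot U\rangle:\ \Sigma_i\succeq0,\ \operatorname{Tr}\Sigma_i=1\big\}.\tag{3}
$$

By Lemma 2, this is a concave maximization problem. The next two lemmas bound the norm and its dual from above.

**Lemma 3.** *If $H_i\succ0$ and $G^{(i)}\preceq\gamma H_i$ for all $i$, then $\|H^{-1/2k}\cdot G\|_\diamond\le\sqrt\gamma$.*

*Proof.* Let $U=H^{-1/2k}\cdot G$ and $\phi(\Sigma)=\langle U,\Sigma^{1/k}\cdot U\rangle$. The function $\phi$ is concave and homogeneous of degree one. Hence $\phi(\Sigma)$ is at most the derivative of $\phi$ at $H$ in the direction $\Sigma$.

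Let $E_i=\frac{d}{dt}(H_i+t\Sigma_i)^{1/k}\big|_{t=0}$, which is positive semidefinite by Lemma 1. Then

$$
\phi(\Sigma)\le\sum_i\operatorname{Tr}\big(E_iH_i^{-1/2k}G^{(i)}H_i^{-1/2k}\big)\le\gamma\sum_i\operatorname{Tr}\big(E_iH_i^{1-1/k}\big)=\frac\gamma k\sum_i\operatorname{Tr}\Sigma_i .
$$

The last equality comes from differentiating the trace of the $k$th power of $(H_i+t\Sigma_i)^{1/k}$. Now apply (3). ∎

**Lemma 4.** *For every tuple $P$ of positive definite matrices,*

$$
(\|G\|_\diamond^*)^2\le\langle G,P^{-1}\cdot G\rangle\prod_i(\operatorname{Tr}P_i^k)^{1/k}.
$$

*Proof.* Cauchy–Schwarz gives $\langle G,U\rangle\le\|P^{-1/2}\cdot G\|_F\,\|P^{1/2}\cdot U\|_F$. By (2), the last factor is at most $\|U\|_\diamond\prod_i(\operatorname{Tr}P_i^k)^{1/2k}$. ∎

## 3 The steps of Shampoo

This section proves our first main result.

**Theorem 5.** *For every state $A$, the map $\Phi_A$ is a real-analytic diffeomorphism from $\mathbb R^{n_1\times\cdots\times n_k}$ onto $\{U:\|U\|_\diamond<1\}$.*

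By induction on $t$, the theorem describes all trajectories of (1). Fix $\epsilon,\eta>0$. A path starting at $0$ is produced by some sequence of gradients if and only if $\|W_{t+1}-W_t\|_\diamond<\eta$ for all $t$, and that sequence is then unique. In particular, the iterates determine every gradient and every preconditioner.

The theorem also covers exponential averaging. With $H_i=\beta A_i+(1-\beta)G^{(i)}$ and $0<\beta<1$, the step is $(1-\beta)^{-1/2}\Phi_{\beta A/(1-\beta)}(G)$. Only the radius of the ball changes.

Injectivity does not come from a convex potential: we will see in Section 4 that $\Phi_A$ need not even be monotone. It comes from the following lemma.

**Lemma 6.** *The derivative of $\Phi_A$ is nonsingular at every $G$.*

The proof needs two technical results. The first bounds the interaction of two modes. For $i\ne j$, let $\Gamma_\alpha$ range over the $n_i\times n_j$ matrices obtained from $G$ by fixing all other indices, and define

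$$
C_{ij}(S)=\sum_\alpha\Gamma_\alpha S\Gamma_\alpha^{\mathsf T}.
$$

Thus $C_{ij}(I)=G^{(i)}$. For $H\succ0$, equip symmetric matrices with the inner product $\operatorname{Tr}(H^{1/2}YH^{1/2}Y')$, and write $|Y|_H$ for its norm.

**Lemma 7.** *Suppose $G^{(i)}\preceq\gamma H_i$ and $G^{(j)}\preceq\gamma H_j$. Then $\operatorname{Tr}(YC_{ij}(S))\le\gamma|Y|_{H_i}|S|_{H_j}$ for all symmetric $Y,S$.*

*Proof.* Let $\Psi_{ij}(S)=H_i^{-1/2}C_{ij}(S)H_i^{-1/2}$. The trace in question is the $H_i$-inner product of $Y$ and $\Psi_{ij}(S)$. It also equals $\operatorname{Tr}(SC_{ji}(Y))$, so $\Psi_{ji}$ is the adjoint of $\Psi_{ij}$.

Both maps preserve the semidefinite order and send $I$ to a matrix that is at most $\gamma I$. Each therefore multiplies the spectral norm of a symmetric matrix by at most $\gamma$. It follows that all eigenvalues of $\Psi_{ji}\Psi_{ij}$ are at most $\gamma^2$. Hence $\Psi_{ij}$ has norm at most $\gamma$ between the two inner product spaces. ∎

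The second result concerns a single mode. Given $X\succ0$ and a symmetric matrix $\dot X$, define

$$
B=\dot XX^{-1},\qquad S=\tfrac12(B+B^{\mathsf T}),\qquad K=\sum_{l=1}^{2k-2}X^l\dot XX^{2k-1-l}.\tag{4}
$$

**Lemma 8.** *Let $k\ge3$ and $0\preceq A\preceq H=X^{2k}$. There is a symmetric matrix $Y$, which vanishes only if $\dot X=0$, such that*

$$
\operatorname{Tr}\big(Y(K+BA+AB^{\mathsf T})\big)\ge(k-1)\big(|Y|_H^2+|S|_H^2\big).
$$

*Proof.* Work in an orthonormal eigenbasis of $X$, with eigenvalues $x_a$, and set

$$
Y_{ab}=\frac{\dot X_{ab}}{\max(x_a,x_b)},\qquad z_{ab}=\frac{\max(x_a,x_b)}{\min(x_a,x_b)},\qquad w_{ab}=(x_ax_b)^kY_{ab}^2 .
$$

Let $Q=\sum_{a,b}w_{ab}(1+z_{ab})$ and $R=\sum_{a,b}w_{ab}(z_{ab}-1)^2$. Since $S_{ab}=\frac12(1+z_{ab})Y_{ab}$,

$$
|Y|_H^2+|S|_H^2=Q+\tfrac14R .
$$

Direct expansion gives

$$
\operatorname{Tr}(YK)=\sum_{a,b}w_{ab}\sum_{m=1}^{k-1}\big(z_{ab}^m+z_{ab}^{1-m}\big).
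$$

For $z\ge1$ and $m\ge2$ we have

$$
z^m+z^{1-m}-(1+z)=(z^m-1)(1-z^{1-m})\ge(z^2-1)(1-z^{-1})\ge(z-1)^2 .
$$

Therefore $\operatorname{Tr}(YK)\ge(k-1)Q+(k-2)R$.

For the terms containing $A$, use $2\langle u,v\rangle\ge-\frac12\|u-v\|^2$ and $A\preceq H$:

$$
\operatorname{Tr}\big(Y(BA+AB^{\mathsf T})\big)=2\langle YA^{1/2},BA^{1/2}\rangle\ge-\frac12\sum_{a,b}(B-Y)_{ab}^2\,x_b^{2k}.
$$

The entry $(B-Y)_{ab}$ is zero unless $x_b<x_a$. In that case it equals $(z_{ab}-1)Y_{ab}$, and $x_b^{2k}\le(x_ax_b)^k$. Each unordered pair contributes at most once, so the right-hand side is at least $-R/4$.

In total we obtain $(k-1)Q+(k-\frac94)R$. This suffices, because $k-\frac94\ge\frac{k-1}4$ for $k\ge3$. ∎

*Proof of Lemma 6.* Let $H_i=A_i+G^{(i)}$, $X=H^{1/2k}$ and $U=\Phi_A(G)$, so that $G=X\cdot U$. Since $A_i\succ0$, there is $\gamma<1$ with $G^{(i)}\preceq\gamma H_i$ for all $i$.

Dots denote derivatives in a direction $\dot G$. Suppose that $\dot U=0$, and define $B_i,S_i,K_i$ from $X_i,\dot X_i$ by (4). Then $\dot G=\sum_jG\times_jB_j$, so it suffices to prove $\dot X=0$.

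Differentiating $H_i=X_i^{2k}$ and $H_i=A_i+G^{(i)}$ gives two expressions for $\dot H_i$:

$$
K_i+B_iH_i+H_iB_i^{\mathsf T}=B_iG^{(i)}+G^{(i)}B_i^{\mathsf T}+2\sum_{j\ne i}C_{ij}(S_j).
$$

Equivalently,

$$
K_i+B_iA_i+A_iB_i^{\mathsf T}=2\sum_{j\ne i}C_{ij}(S_j).\tag{5}
$$

*The case $k\ge3$.* Take the inner product of (5) with the matrix $Y_i$ from Lemma 8, and sum over $i$. With $\Theta=\sum_i(|Y_i|_{H_i}^2+|S_i|_{H_i}^2)$, Lemmas 7 and 8 give

$$
(k-1)\Theta\le2\gamma\sum_i\sum_{j\ne i}|Y_i|_{H_i}|S_j|_{H_j}\le\gamma(k-1)\Theta .
$$

Hence $\Theta=0$, and so $\dot X=0$.

*The case $k=2$.* Here $G=X_1UX_2$. Let $a_i=\|\dot X_iX_i^{1/2}\|_F$. Take the inner product of (5), for $i=1$, with $Y=X_1^{-1}\dot X_1X_1^{-1}$. We have $\operatorname{Tr}(YK_1)=2a_1^2$. The matrix $YB_1$ is positive semidefinite, so the terms containing $A_1$ are nonnegative. Thus

$$
a_1^2\le\operatorname{Tr}(YGS_2G^{\mathsf T})=\operatorname{Tr}(\dot X_1UX_2\dot X_2U^{\mathsf T})\le a_1a_2\,\|X_1^{-1/2}UX_2^{1/2}\|_{\rm op}\,\|U\|_{\rm op}.
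$$

The last two matrices are $H_1^{-s}GH_2^{s-1/2}$ with $s=\frac38$ and $s=\frac14$. Write $G=(GG^{\mathsf T})^sO(G^{\mathsf T}G)^{1/2-s}$ with $O$ a partial isometry. Lemma 1 then shows that both have norm at most $\sqrt\gamma$. So $a_1^2\le\gamma a_1a_2$, and symmetrically $a_2^2\le\gamma a_1a_2$. This forces $a_1=a_2=0$. ∎

*Proof of Theorem 5.* The map $\Phi_A$ is analytic, since matrix powers are analytic on the positive definite cone. Lemma 3, with $\gamma<1$ as above, places its image in the open ball. By Lemma 6 it is a local analytic diffeomorphism.

Choosing $\Sigma_i=H_i/\operatorname{Tr}H_i$ in (3) gives

$$
\|\Phi_A(G)\|_\diamond^2\ge\frac{\|G\|_F^2}{\prod_i(\operatorname{Tr}A_i+\|G\|_F^2)^{1/k}},\tag{6}
$$

which tends to $1$ as $\|G\|_F\to\infty$. Thus compact subsets of the open ball have compact preimages. A proper local diffeomorphism between connected manifolds is a covering map [13, Chapter 4]. The ball is simply connected, so this covering is a bijection. ∎

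## 4 Shampoo and steepest descent

The first-order progress of the Shampoo direction is $V(G)=\langle G,\Phi_0(G)\rangle$. For a norm $N$ and $G\ne0$, define the *loss*

$$
\kappa_N(G)=\frac{N^*(G)\,N(\Phi_0(G))}{V(G)}\ge1 .
$$

The loss equals $1$ exactly when $\Phi_0(G)$ is a steepest direction in $N$. It is unchanged if the step is rescaled.

**Theorem 9.**

*(i) Let $G\ne0$ and $r=\big(\prod_i\operatorname{rank}\mathrm{mat}_i(G)\big)^{1/k}$. Then $\|\Phi_0(G)\|_\diamond\le1$ and $\|G\|_\diamond^*\le r^{c_k}V(G)$. In particular, $\kappa_\diamond(G)\le r^{c_k}$.*

*(ii) Let $k\ge3$. For every norm $N$ on order-$k$ tensors of size $n\times\cdots\times n$, there is $G$ with $\kappa_N(G)\ge n^{c_k}/(32k)$.*

The quantity $r$ is the rank parameter in the regret bound of [10], and it is at most $n$. So for each $k$, the Shampoo norm describes the algorithm as well as any norm can, up to a constant. Part (ii) assumes no invariance or computability of $N$. It covers the tensor spectral norm and all norms built from unfoldings.

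### 4.1 The upper bound

The main step is a dimension-free lower bound on the progress.

**Lemma 10.** *Let $p=2-2/k$. Then $V(G)\ge\|\mathrm{mat}_i(G)\|_{S_p}$ for every $i$.*

*Proof.* Assume $G\ne0$. After restricting each mode $j$ to the range of $G^{(j)}$, we may assume that all $G^{(j)}$ are invertible. Let $s=1/(2k)$ and

$$
Z_j=\operatorname{Tr}\big((G^{(j)})^{1-2s}\big)=\|\mathrm{mat}_j(G)\|_{S_p}^p .
$$

It suffices to treat an index $i$ for which $Z_i$ is largest.

Let $\sqrt{\lambda_a}$ and $v_a$ be the singular values and right singular vectors of $\mathrm{mat}_i(G)$. Let $(\mu_b,y_b)$ be orthonormal eigenpairs of $\bigotimes_{j\ne i}G^{(j)}$, and put $q_{ab}=\langle v_a,y_b\rangle^2$. Then $\sum_bq_{ab}=1$, $\sum_aq_{ab}\le1$, and

$$
V(G)=\sum_{a,b}q_{ab}\lambda_a^{1-s}\mu_b^{-s}.
$$

With $\theta=\frac{2k-2}{2k-1}$ we have the identity $\lambda^{1-2s}=(\lambda^{1-s}\mu^{-s})^\theta(\mu^{1-2s})^{1-\theta}$. Hölder's inequality gives

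$$
Z_i=\sum_{a,b}q_{ab}\lambda_a^{1-2s}\le V(G)^\theta\Big(\prod_{j\ne i}Z_j\Big)^{1-\theta}\le V(G)^\theta Z_i^{(k-1)(1-\theta)}.
$$

This rearranges to $Z_i^k\le V(G)^{2k-2}$, that is, $Z_i\le V(G)^p$. ∎

*Proof of Theorem 9(i).* The bound $\|\Phi_0(G)\|_\diamond\le1$ follows from Lemma 3 by letting $\epsilon\to0$. Apply Lemma 4 with $P_i=(\epsilon I+G^{(i)})^{1/2k}$ and again let $\epsilon\to0$. This gives

$$
(\|G\|_\diamond^*)^2\le V(G)\prod_i\|\mathrm{mat}_i(G)\|_{S_1}^{1/k}.
$$

Every matrix satisfies $\|M\|_{S_1}\le(\operatorname{rank}M)^{1-1/p}\|M\|_{S_p}$, and $1-1/p=2c_k$. By Lemma 10, the right-hand side is at most $r^{2c_k}V(G)^2$. ∎

### 4.2 The lower bound

We begin with a diagonal block on which a unit step would make large progress. We hide it by adding entries that inflate its preconditioners. Shampoo would make progress on those entries instead, so we hide them in turn, using fewer indices at each level.

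**Lemma 11.** *Let $k\ge3$ and let $m>2$ be real. There are tensors $G$ and $E$, with all modes of a common size at most $11m$, such that*

$$
V(G)<14k,\qquad\Phi_0(E)=E,\qquad\langle G,E\rangle\ge m^{c_k}.
$$

*Proof.* Let $m_0=m$ and $m_{j+1}=m_j^{1/(k-1)}$, and stop at the first $J$ with $m_J\le2$. Every mode is indexed by a disjoint union of *levels* $D_0,\dots,D_J$, where

$$
|D_j|=d_j=\lceil2m_j\rceil\le3m_j .
$$

For $j<J$ we have $m_{j+1}\le\sqrt{m_j}\le m_j/\sqrt2$, so $\sum_jd_j\le11m$.

The number of nonconstant tuples in $D_{j+1}^{k-1}$ is

$$
d_{j+1}^{k-1}-d_{j+1}\ge\tfrac12d_{j+1}^{k-1}\ge2m_j .
$$

We may therefore fix an injection $\pi_j$ from $D_j$ into these tuples. Set $\lambda_j=4^{-j}m_j^{-k/(k-1)}$. The tensor $G$ has three kinds of nonzero entries.

- *Core.* For $a\in D_0$, the entry at $(a,\dots,a)$ is $\lambda_0^{1/4}d_0^{-1/2}$.
- *Links.* For $j<J$, $a\in D_j$ and each mode $i$, the entry with index $a$ in mode $i$ and indices $\pi_j(a)$ in the other modes is $\sqrt{\lambda_j}$.
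- *End.* For $a\in D_J$, the entry at $(a,\dots,a)$ is $\sqrt{\lambda_J}$.

Let $E$ have ones in the core positions and zeros elsewhere. Each $E^{(i)}$ is a projection, so $\Phi_0(E)=E$. Also

$$
\langle G,E\rangle=d_0^{1/2}\lambda_0^{1/4}\ge m^{1/2-k/(4k-4)}=m^{c_k}.
$$

We claim that for every mode $i$ and every $a\in D_j$, some column of $\mathrm{mat}_i(G)$ equals $\sqrt{\lambda_j}e_a$. Take the fiber whose other indices are $\pi_j(a)$ if $j<J$, and $(a,\dots,a)$ if $j=J$. These $k-1\ge2$ indices lie in one level. A link belonging to a mode other than $i$ uses two levels among them, so it is not on this fiber. The remaining entries are excluded because the maps $\pi_j$ are injective and avoid constant tuples. This proves the claim.

It follows that $G^{(i)}\succeq\Lambda$, where $\Lambda$ is diagonal with value $\lambda_j$ on $D_j$. By Lemma 1, replacing each $G^{(i)}$ by $\Lambda$ in the definition of $V(G)$ can only increase it. Summing over the three kinds of entries,

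$$
V(G)\le1+k\sum_{j<J}d_j\,\lambda_j^{1-\frac1{2k}}\lambda_{j+1}^{-\frac{k-1}{2k}}+d_J\lambda_J^{1/2}.
$$

Bound $d_j$ by $3m_j$. The exponent of $m_j$ in the $j$th summand is then

$$
1-\frac{2k-1}{2k-2}+\frac1{2k-2}=0 .
$$

So that summand is at most $3\cdot4^{-j/2+(k-1)/(2k)}\le6\cdot2^{-j}$. The last term is at most $4$. Hence $V(G)\le12k+5<14k$. ∎

*Proof of Theorem 9(ii).* For $n\le44$ the claimed bound is below $1$ and there is nothing to prove. Otherwise take $G$ and $E$ from Lemma 11 with $m=n/22$. For $\delta>0$, form the block-diagonal tensors

$$
G_1=G\oplus\delta E,\qquad G_2=\delta E\oplus G,
$$

padded with zeros to size $n$. The map $\Phi_0$ acts block by block and ignores positive scalars. The two steps are therefore

$$
U_1=\Phi_0(G)\oplus E,\qquad U_2=E\oplus\Phi_0(G).
$$

After exchanging the labels if necessary, assume $N(U_2)\le N(U_1)$. Then $N^*(G_1)N(U_1)\ge\langle G_1,U_2\rangle$, and so

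$$
\kappa_N(G_1)\ge\frac{\langle G_1,U_2\rangle}{\langle G_1,U_1\rangle}\;\xrightarrow{\ \delta\to0\ }\;\frac{\langle G,E\rangle}{V(G)}>\frac{(n/22)^{c_k}}{14k}>\frac{n^{c_k}}{32k}.
$$

The last inequality uses $c_k<\frac14$. ∎

For large $n$ and small $\delta$, this pair satisfies $\langle G_1-G_2,U_1-U_2\rangle<0$. So $\Phi_0$ is not monotone, and neither is $\Phi_{\epsilon I}$ for small $\epsilon$.

## 5 Iteration complexity

We now show that the loss in a single step persists over a whole run. Let $\mathcal F_N(L,\Delta)$ be the class of differentiable, possibly nonconvex functions satisfying

$$
N^*(\nabla f(W)-\nabla f(W'))\le L\,N(W-W'),\qquad f(0)-\inf f\le\Delta .
$$

On this class, steepest descent in $N$ finds a point with $N^*(\nabla f)\le\zeta$ within $\lceil2L\Delta/\zeta^2\rceil$ iterations.

Consider a deterministic method that starts at $W_1=0$ and observes only the gradients at its iterates. Call it *Shampoo-type* if, as long as all observed gradients equal one tensor $G$, its iterates stay on the line spanned by $\Phi_0(G)$. This includes (1) with $\epsilon=0$. It also includes the variants with exponential averaging or no accumulation, with momentum or decoupled weight decay, and with step sizes computed from past gradients.

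**Theorem 12.** *Consider tensors of order $k\ge3$ and size $n\times\cdots\times n$, and let $\zeta>0$ satisfy $\zeta^2\le L\Delta/10$.*

*(i) For $f\in\mathcal F_\diamond(L,\Delta)$, the Shampoo-type method $W_{t+1}=W_t-\frac{V(G_t)}L\Phi_0(G_t)$, where $G_t=\nabla f(W_t)$, reaches $\|G_t\|_\diamond^*\le\zeta$ within $\lceil2n^{2c_k}L\Delta/\zeta^2\rceil$ iterations.*

*(ii) For every norm $N$ and every Shampoo-type method, there is $f\in\mathcal F_N(L,\Delta)$ such that $N^*(\nabla f(W_t))=\zeta$ for all*

$$
t\le\frac{n^{2c_k}}{8(32k)^2}\cdot\frac{L\Delta}{\zeta^2}.
$$

Even in the most favorable norm, the worst-case overhead over steepest descent is thus of order $n^{1/4}$ for $k=3$ and $n^{1/3}$ for $k=4$.

The function in (ii) has constant gradient near each iterate. For a fixed $\eta$, the lower bound therefore also holds for (1) with all sufficiently small $\epsilon>0$. We make no claim for heavy damping, under which (1) approaches gradient descent.

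*Proof.* (i) Smoothness and $\|\Phi_0(G_t)\|_\diamond\le1$ give $f(W_{t+1})\le f(W_t)-V(G_t)^2/(2L)$. Hence $\min_{t\le T}V(G_t)^2\le2L\Delta/T$. Apply Theorem 9(i).

(ii) Let $\kappa=n^{c_k}/(32k)$ and $T=\lfloor\kappa^2L\Delta/(8\zeta^2)\rfloor$, and assume $T\ge1$. Take $G$ from Theorem 9(ii), scaled so that $N^*(G)=\zeta$. Let

$$
U=\Phi_0(G)/N(\Phi_0(G)),\qquad v=\langle G,U\rangle .
$$

Then $0<v\le\min(\zeta,\zeta/\kappa)$. Choose $Z$ with $N^*(Z)=\langle Z,U\rangle=1$, and put $G'=G-vZ$. This tensor satisfies $\langle G',U\rangle=0$ and $N^*(G')\le2\zeta$.

When given the constant gradient $G$, the method produces points $s_1U,\dots,s_TU$. Let $\mathcal I$ be the union of the intervals $[s_t-v/L,\,s_t+v/L]$. Define

$$
\psi(s)=\int_0^s\Big(v-\tfrac L2\operatorname{dist}(x,\mathcal I)\Big)_+dx,\qquad
\chi(y)=y+\frac L{16\zeta^2}\Big(|y|-\frac{\zeta^2}L\Big)_+^2,
$$

and let $f(W)=\psi(\langle Z,W\rangle)+\chi(\langle G',W\rangle)$.

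Each of the two summands is $L/2$-smooth in $N$. Near each point $s_tU$, the gradient of $f$ is $vZ+G'=G$. By induction, these points are the iterates of the method on $f$.

Finally, $\int\psi'\le4Tv^2/L$ and $\min\chi=-5\zeta^2/L$. Therefore

$$
f(0)-\inf f\le\frac{4Tv^2+5\zeta^2}L\le\Delta .\qquad∎
$$

## 6 Computing the steepest direction

The loss comes from Shampoo's choice within its ball, and a near-optimal point of the same ball is cheap to find. Algorithm 1 computes the statistics of each mode after preconditioning the other modes, and repeats.

> **Algorithm 1: steepest direction in the Shampoo norm.**
>
> Input: $G\ne0$ and $\tau\in(0,\frac12]$.
>
> 1. Rescale $G$ so that $\|G\|_F=1$. Set $n=\max_in_i$, $\delta=(\tau/n)^2$, and $\Sigma_i=I$ for all $i$.
> 2. Repeat $\big\lceil\frac k2\log\big(\frac4\tau\log\frac n\tau\big)\big\rceil$ times, simultaneously for all $i$:
> $$\Sigma_i\leftarrow\delta I+\mathrm{mat}_i(G)\Big(\bigotimes_{j\ne i}\Sigma_j^{-1/(k+1)}\Big)\mathrm{mat}_i(G)^{\mathsf T}.$$
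> 3. Return $\widehat U=e^{-\tau/4}\,\Sigma^{-1/(k+1)}\cdot G$.

**Theorem 13.** *The output satisfies $\|\widehat U\|_\diamond\le1$ and $\langle G,\widehat U\rangle\ge(1-\tau)\|G\|_\diamond^*$.*

The number of rounds does not depend on the conditioning of $G$, and the Kronecker products are never formed. With $P=\Sigma^{1/(k+1)}$ and $U=P^{-1}\cdot G$, the update is $\delta I+P_i\,\mathrm{mat}_i(U)\mathrm{mat}_i(G)^{\mathsf T}$. A round thus takes $k$ matrix roots, $k$ mode products and $k$ contractions, as a step of (1) does.

For $k=2$ the algorithm approximates the steepest direction in the spectral norm, so it extends the Muon step to tensors. With $\tau=\frac12$ and step size $\langle G_t,\widehat U_t\rangle/L$, the argument of Theorem 12(i) needs only $\lceil8L\Delta/\zeta^2\rceil$ gradients. The factor $n^{2c_k}$ in gradient evaluations is replaced by $O(k\log\log n)$ inner rounds per gradient.

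*Proof.* Let $F$ denote one round. Let $d(\Sigma,\Sigma')$ be the least $d\ge0$ such that $e^{-d}\Sigma_i\preceq\Sigma_i'\preceq e^d\Sigma_i$ for all $i$; this is Thompson's metric. Applying Lemma 1 to the $k-1$ Kronecker factors gives

$$
d(F\Sigma,F\Sigma')\le\frac{k-1}{k+1}\,d(\Sigma,\Sigma')\le e^{-2/k}d(\Sigma,\Sigma').
$$

Initially $(F\Sigma)_i=\delta I+G^{(i)}$, so $d(\Sigma,F\Sigma)\le\log(1/\delta)=2\log(n/\tau)$. At termination, therefore, $d(\Sigma,F\Sigma)\le\tau/2$. Also $\Sigma_i\succeq\delta I$.

Let $P=\Sigma^{1/(k+1)}$, $\widetilde G=P^{-1/2}\cdot G$ and $U=P^{-1}\cdot G$. Then

$$
P_i^{-1/2}(F\Sigma)_iP_i^{-1/2}=\widetilde G^{(i)}+\delta P_i^{-1},
$$

and so

$$
e^{-\tau/2}P_i^k\preceq\widetilde G^{(i)}+\delta P_i^{-1}\preceq e^{\tau/2}P_i^k .\tag{7}
$$

The right inequality and Lemma 3, applied to $\widetilde G$ with $H=P^k$, give $\|U\|_\diamond\le e^{\tau/4}$. This proves the first claim.

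For the second, let $v=\langle G,U\rangle=\operatorname{Tr}\widetilde G^{(i)}$. We have $\delta\operatorname{Tr}P_i^{-1}\le n\delta^{k/(k+1)}\le\tau$. The left inequality in (7) then gives $\operatorname{Tr}P_i^k\le e^{\tau/2}(v+\tau)$. By Lemma 4,

$$
\|G\|_\diamond^*\le e^{\tau/4}\sqrt{v(v+\tau)}\le e^{\tau/4}(v+\tau/2).
$$

Since $\|G\|_\diamond^*\ge\|G\|_F=1$, we conclude that

$$
\langle G,\widehat U\rangle\ge e^{-\tau/2}\|G\|_\diamond^*-\tau/2\ge(1-\tau)\|G\|_\diamond^* .\qquad∎
$$

## A Diagonal Shampoo

The diagonal variant in [10] uses a diagonal state $A$ and sets $H_i=A_i+\operatorname{diag}(G^{(i)})$. Let $\|\cdot\|_{\diamond,\rm diag}$ be the norm obtained by restricting the matrices $X_i$ in (2) to be diagonal. For $k=2$, it is the square root of the spectral norm of the matrix with entries $U_{ab}^2$.

**Theorem 14.** *For every diagonal state, the step of diagonal Shampoo is a real-analytic diffeomorphism onto the open unit ball of $\|\cdot\|_{\diamond,\rm diag}$.*

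*Proof.* Choose $\gamma<1$ with $\operatorname{diag}(G^{(i)})\preceq\gamma H_i$ for all $i$. In the proof of Lemma 3, the matrices $\Sigma_i$, $H_i$ and $E_i$ are now diagonal, so only the diagonal of $G^{(i)}$ enters. Hence the step lies in the open ball. Inequality (6) holds as before, so the map is proper.

For nonsingularity, the diagonal entries of the two sides of (5) agree, and $B_i=S_i$ is diagonal. Take the inner product with $S_i$. The left side is at least $2(k-1)|S_i|_{H_i}^2$. On the right, Cauchy–Schwarz gives

$$
\operatorname{Tr}(S_iC_{ij}(S_j))=\sum_{a_1,\dots,a_k}G_{a_1\dots a_k}^2(S_i)_{a_ia_i}(S_j)_{a_ja_j}\le\gamma|S_i|_{H_i}|S_j|_{H_j}.
$$

Summing over $i$ yields $\sum_i|S_i|_{H_i}^2\le\gamma\sum_i|S_i|_{H_i}^2$, so every $S_i$ vanishes and $\dot G=0$. The covering argument of Theorem 5 completes the proof. ∎
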